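# Split equilibrium and fixed point problems for quasi-φ-nonexpansive mappings: the smooth, strictly convex Banach spaces that admit a convergent deterministic method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We seek a solution of a pseudomonotone equilibrium problem in $E_1$ that is fixed by a quasi-$\varphi$-nonexpansive mapping $T$. Its image under a bounded linear operator $L$ must solve a monotone generalized mixed equilibrium problem in $E_2$ and be fixed by a quasi-$\varphi$-nonexpansive mapping $S$. We assume that the Banach spaces are smooth and strictly convex, a solution exists, the mappings are fixed-point closed, the bifunctions satisfy continuity and convexity conditions, and the resolvent in $E_2$ exists. We prove that a deterministic method using only values of $T$ and $S$ can solve all such problems if and only if $E_1$ is reflexive and each of $E_1$ and $L(E_1)$ has the following property: either the ambient norm is locally uniformly convex at all of its points, or it is separable and local uniform convexity fails on at most countably many of its lines through the origin. When this condition holds, a Halpern-type extragradient algorithm with Armijo linesearch converges strongly. When it fails, no such method always converges to a solution, even weakly. If $T$ and $S$ are continuous, the algorithm applies in every pair of smooth, strictly convex, reflexive spaces.

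**Key words:** Split generalized mixed equilibrium problem, quasi-$\varphi$-nonexpansive mapping, local uniform convexity, linesearch rule, strong convergence

## 1. Introduction

Let $C$ and $Q$ be nonempty, closed, convex subsets of real Banach spaces $E_1$ and $E_2$, and let $L:E_1\to E_2$ be bounded and linear. We write $F(T)$ for the set of fixed points of a mapping $T$. The split feasibility problem of Censor and Elfving [8] asks for $x\in C$ with $Lx\in Q$. Here both constraints are replaced by equilibrium and fixed point conditions.

For $f:C\times C\to\mathbb R$, the equilibrium problem [7] has the solution set
$$EP(C,f)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}.$$
Given $g,h:Q\times Q\to\mathbb R$, $\Psi:Q\to E_2^*$ and $\psi:Q\to\mathbb R\cup\{+\infty\}$, put
$$\Theta(y,w)=g(y,w)+h(y,w)+\langle w-y,\Psi y\rangle .$$
The generalized mixed equilibrium problem has the solution set
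$$\Omega=\{y\in Q:\Theta(y,w)+\psi(w)\ge\psi(y)\ \ \forall w\in Q\}.$$
For quasi-$\varphi$-nonexpansive mappings $T:C\to C$ and $S:Q\to Q$, we look for a point of
$$\Gamma=\{p\in EP(C,f)\cap F(T):\ Lp\in\Omega\cap F(S)\}.\tag{1.1}$$

Tran et al. [21] developed extragradient and linesearch methods for pseudomonotone equilibrium problems. Dinh et al. [11] applied them to split problems in Hilbert spaces, and Jouymandi and Moradlou [13] studied them in Banach spaces.

For the fixed point part, Matsushita and Takahashi [16] treated relatively nonexpansive mappings in uniformly convex, uniformly smooth spaces. Kimura and Takahashi [14] carried the shrinking projection method of [19] to strictly convex reflexive spaces with the Kadec–Klee property and a Fréchet differentiable norm. Liu et al. [15] added generalized mixed equilibrium problems in that class. Bauschke et al. [5, 6] worked with fixed-point closedness in place of demiclosedness. More recent shrinking methods [23, 24] assume uniform convexity and uniform smoothness. There are also results for mappings defined through a Bregman function, such as [1], where the requirements fall on that function.

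Oyewole et al. [18] proposed a linesearch algorithm for (1.1) that avoids hybrid projections. Their Theorem 3.7 asserts strong convergence when $E_1$ is 2-uniformly convex and uniformly smooth, $E_2$ is smooth, strictly convex and reflexive, $f$ is jointly weakly continuous, and $I-T$ and $I-SK$ are demiclosed at zero. Here $K$ is the resolvent of the problem in $E_2$. That statement needs correction. The proof of [18, Lemma 3.4] uses
$$\langle Lp-SKLv,\ J(SK-I)Lv\rangle\ge0,$$
which does not follow from the hypotheses, and the iteration can stall outside $\Gamma$ (Example 4.1).

In this paper we determine exactly which smooth, strictly convex spaces allow a theorem of this kind. Call a subspace *admissible* if the ambient norm is locally uniformly convex at all of its points, or if it is separable and this fails on at most countably many of its lines through the origin. For consistent problems with fixed-point closed mappings, under Assumptions A and B below, we prove the following.

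1. If $E_1$ is reflexive and $E_1$ and $L(E_1)$ are admissible, Algorithm 3.1 converges strongly to a point of $\Gamma$ (Theorem 3.7). It needs no uniform convexity, uniform smoothness, Kadec–Klee property, demiclosedness or joint weak continuity. It uses neither $\|L\|$ nor any constant of the spaces. The space $E_2$ may be nonreflexive, provided the resolvent exists.
2. If this geometric condition fails, no deterministic method based on values of $T$ and $S$ solves all such problems, even weakly and under demiclosedness (Theorem 3.11). In particular, no change of deterministic algorithm can rescue the full class of spaces $E_2$ claimed in [18] (Example 4.3).
3. If $T$ and $S$ are continuous, the algorithm converges in every pair of smooth, strictly convex, reflexive spaces (Theorem 3.7).

The spaces in [14, 15, 16, 23, 24] are all locally uniformly convex, and our class is strictly larger (Remark 3.13). To our knowledge, neither the convergence theorem beyond local uniform convexity nor its converse was known.

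## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. Let $E$ be a smooth, strictly convex real Banach space. Its normalized duality mapping $J$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$ and is norm-to-weak\* continuous. The functional [2]
$$\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$
is therefore jointly continuous. It satisfies $\varphi(x,y)\ge(\|x\|-\|y\|)^2$, vanishes only for $x=y$, and obeys
$$\varphi(x,y)=\varphi(x,z)+\varphi(z,y)+2\langle x-z,Jz-Jy\rangle.\tag{2.1}$$
In particular, $x\mapsto\varphi(x,z)-\varphi(x,y)$ is affine, with linear part $2(Jy-Jz)$. We write $\Pi_Au$ for the minimizer of $\varphi(\cdot,u)$ on $A$ when it exists and is unique. The letters $J$ and $\varphi$ are used in every space.

A self-mapping $T$ of a closed convex set is *quasi-$\varphi$-nonexpansive* if $F(T)\ne\emptyset$ and $\varphi(p,Tx)\le\varphi(p,x)$ for all $p\in F(T)$ and all $x$. Then $F(T)$ is closed: if $F(T)\ni p_n\to p$, the inequality $\varphi(p_n,Tp)\le\varphi(p_n,p)$ gives $\varphi(p,Tp)=0$.

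Following [5, 6], $T$ is *fixed-point closed* if $x_n\to x$ and $Tx_n\to x$ imply $Tx=x$. This holds if $T$ is continuous. It also holds if $I-T$ is *demiclosed at zero*, that is, if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. A quasi-$\varphi$-nonexpansive mapping with the latter property is *relatively nonexpansive*.

**Definition 2.1** A point $y$ of a Banach space $E$ is *regular* if, for sequences in $E$,
$$2\|y\|^2+2\|z_n\|^2-\|y+z_n\|^2\to0\quad\text{implies}\quad z_n\to y.$$
The premise is equivalent to $\|z_n\|\to\|y\|$ and $\|y+z_n\|\to2\|y\|$. Other points are *exceptional*. The origin is regular, and nonzero multiples of exceptional points are exceptional. An *exceptional line* is the span of an exceptional point. The space is *locally uniformly convex* if all points are regular.

A linear subspace $R\subset E$, not necessarily closed, is *admissible in $E$* if either

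- $R$ contains no exceptional line of $E$, or
- $R$ is separable and contains at most countably many exceptional lines of $E$.

By weak lower semicontinuity of the norm, at a regular point $y$ the conditions $z_n\rightharpoonup y$ and $\|z_n\|\to\|y\|$ imply $z_n\to y$.

**Lemma 2.2** *Let $E$ be smooth and strictly convex.*

(i) *A point $y$ is regular if and only if $\varphi(y,z_n)\to0$ always implies $z_n\to y$.*

(ii) *If $y$ is regular and $\varphi(z_n,y)\to0$, then $z_n\to y$.*

**Proof** We may assume $y\ne0$. If $\varphi(y,z_n)\to0$, then $\|z_n\|\to\|y\|$ and $\langle y+z_n,Jz_n\rangle\to2\|y\|^2$. Hence $\|y+z_n\|\to2\|y\|$. This proves the forward implication in (i). The same argument with $Jy$ in place of $Jz_n$ proves (ii).

Conversely, suppose $\|z_n\|\to\|y\|$ and $\|v_n\|\to\|y\|$, where $v_n=(y+z_n)/2$. Then
$$\langle y,Jv_n\rangle\ge2\|v_n\|^2-\|z_n\|\|v_n\|\to\|y\|^2,$$
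so $\varphi(y,v_n)\to0$. By hypothesis $v_n\to y$, and thus $z_n\to y$. ∎

We use three classical results.

**Lemma 2.3** ([22]; [10, Chapter VII]) *Every reflexive Banach space has an equivalent norm that is smooth and locally uniformly convex.*

**Lemma 2.4** (Kadec–Pełczyński; [3, Theorem 1.5.6]) *A bounded subset of a Banach space that is bounded away from $0$ and is not relatively weakly compact contains a basic sequence.*

**Lemma 2.5** [12] *Let $G$ be continuous and bounded below on a nonempty closed subset $D$ of a Banach space. For each $\varepsilon>0$ there is $z\in D$ with $G(z)\le G(p)+\varepsilon\|p-z\|$ for all $p\in D$.*

For a continuous affine function $m$, we write $m'$ for its linear part.

**Lemma 2.6** *Let $|\cdot|$ be an equivalent locally uniformly convex norm on a reflexive space. Let $A$ be nonempty, closed and convex, and let $m$ be continuous and affine. Then $G=\frac12|\cdot|^2+m$ has a unique minimizer $x$ on $A$, and*
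$$2|x|^2+2|y|^2-|x+y|^2\le4\,(G(y)-G(x))\qquad(y\in A).\tag{2.2}$$
*The minimizer is a norm-continuous function of $m'$.*

**Proof** Existence and uniqueness follow from reflexivity, coercivity and strict convexity. Inequality (2.2) is a rearrangement of $G((x+y)/2)\ge G(x)$.

If $m_n'\to m'$, the corresponding minimizers $x_n$ are bounded, and
$$G(x_n)-G(x)\le\langle x-x_n,m_n'-m'\rangle\to0.$$
By (2.2), $x_n\to x$. ∎

We impose the following conditions on the bifunctions.

**Assumption A:**

A1. $f(x,x)=0$ for all $x\in C$.

A2. $f(x,y)\ge0$ implies $f(y,x)\le0$.

A3. Each $f(x,\cdot)$ is convex.

A4. $f$ is norm continuous on $C\times C$, and $\liminf f(x_n,y_n)\ge f(x,y)$ whenever $x_n\to x$ and $y_n\rightharpoonup y$.

The joint weak continuity required in [18] implies A4. Condition A4 also holds for $f(x,y)=\langle y-x,Ax\rangle$ with any norm-continuous $A:C\to E_1^*$.

**Assumption B:** The function $\psi$ is proper, convex and lower semicontinuous, and the following hold.

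B1. $\Theta(y,y)=0$ for all $y\in Q$.

B2. $\Theta(y,w)+\Theta(w,y)\le0$ for all $y,w\in Q$.

B3. $\limsup_{t\downarrow0}\Theta(y+t(z-y),w)\le\Theta(y,w)$ for all $y,z,w\in Q$.

B4. Each $\Theta(y,\cdot)$ is convex and lower semicontinuous.

B5. For a fixed $r>0$ and every $q\in E_2$, there is $z\in Q$ with
$$\Theta(z,w)+\psi(w)+\tfrac1r\langle w-z,Jz-Jq\rangle\ge\psi(z)\qquad(w\in Q).\tag{2.3}$$

The conditions placed on $g,h,\Psi$ in [18] imply B1–B4. The next lemma is standard for real-valued $\psi$ in reflexive spaces [7, 20]. We include a proof for the present setting.

**Lemma 2.7** *Let $E_2$ be smooth and strictly convex. Assume B1–B4, with $\psi$ as above. If $E_2$ is reflexive, B5 holds for every $r>0$. Whenever B5 holds, the point $z=Kq$ in (2.3) is unique, $K$ is fixed-point closed, $F(K)=\Omega$, and*
$$\varphi(p,Kq)+\varphi(Kq,q)\le\varphi(p,q)\qquad(p\in\Omega,\ q\in E_2).\tag{2.4}$$

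**Proof** We first record Minty's argument. If $\chi$ is proper and convex on $Q$ and $z\in Q$, then
$$\Theta(w,z)+\chi(z)\le\chi(w)\ \ \forall w\in Q\quad\Longrightarrow\quad\Theta(z,w)+\chi(w)\ge\chi(z)\ \ \forall w\in Q.\tag{2.5}$$
Indeed, $\chi(z)$ is finite. For $w\in\operatorname{dom}\chi$ and $w_t=z+t(w-z)$,
$$0\le t\Theta(w_t,w)+(1-t)\Theta(w_t,z)\le t\Theta(w_t,w)+t(1-t)(\chi(w)-\chi(z)).$$
Divide by $t$ and use B3.

Let $E_2$ be reflexive and put $\chi=\psi+\varphi(\cdot,q)/(2r)$. For $w\in\operatorname{dom}\psi$, the set
$$M_w=\{z\in Q:\Theta(w,z)+\chi(z)\le\chi(w)\}$$
is closed and convex. It is bounded because $\Theta(w,\cdot)+\psi$ has a continuous affine minorant. For a convex combination $z=\sum\lambda_iw_i$ of points of $\operatorname{dom}\psi$,
$$\sum_i\lambda_i\big[\Theta(w_i,z)+\chi(z)-\chi(w_i)\big]\le\sum_{i,j}\lambda_i\lambda_j\Theta(w_i,w_j)\le0,$$
so $z$ lies in some $M_{w_i}$. The Knaster–Kuratowski–Mazurkiewicz theorem gives the finite intersection property, and weak compactness gives a point $z$ in all $M_w$. By (2.5), $z$ minimizes $\Theta(z,\cdot)+\chi$ on $Q$. Comparing $z$ with $z+t(w-z)$ and letting $t\downarrow0$ gives (2.3).

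Now assume B5. Adding (2.3) for two solutions $z_1,z_2$ gives $\langle z_1-z_2,Jz_1-Jz_2\rangle\le0$, so $z_1=z_2$. For $p\in\Omega$, (2.3) and B2 give $\langle p-Kq,JKq-Jq\rangle\ge0$, which is (2.4) by (2.1). Taking $q=p$ shows $\Omega\subset F(K)$. The reverse inclusion is immediate from (2.3).

Finally, let $q_n\to y$ and $z_n=Kq_n\to y$. For $w\in Q$,
$$\Theta(w,z_n)+\psi(z_n)\le\psi(w)+\tfrac1r\langle w-z_n,Jz_n-Jq_n\rangle .$$
The last term tends to $0$. Lower semicontinuity and (2.5) give $y\in\Omega$. ∎

## 3. Main result

We state the problem and the algorithm, prove convergence, and then show that the geometric hypothesis is necessary.

Fix smooth, strictly convex Banach spaces $E_1,E_2$ and a bounded linear operator $L:E_1\to E_2$. An *instance* of (1.1) consists of $C,Q,f,\Theta,\psi,r,T,S$ such that:

- Assumptions A and B hold;
- $T$ and $S$ are quasi-$\varphi$-nonexpansive;
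- $T$ is fixed-point closed, and so is at least one of $S$ and $SK$;
- $\Gamma\ne\emptyset$.

Up to and including Theorem 3.7, we assume that $E_1$ is reflexive and that

**(G1)** $E_1$ is admissible in itself, or $T$ is continuous;

**(G2)** $L(E_1)$ is admissible in $E_2$, or $E_2$ is reflexive and $S$ is continuous.

Fix one valid alternative in each condition. The algorithm uses the following objects.

*The objective.* Let $|\cdot|$ be an equivalent locally uniformly convex norm on $E_1$. We take the given norm whenever it has this property. For $u\in E_1$ and continuous affine $m$, put
$$H(x)=\tfrac12|x|^2-\langle x,Ju\rangle,\qquad x(m)=\operatorname*{argmin}_{C}(H+m),\qquad d(m)=\min_C(H+m).$$

*The resolvent.* Under the first alternative of (G2), put $\tilde K=K$ and $\tilde\varphi=\varphi$. Under the second, let $\tilde K$ and $\tilde\varphi$ be the resolvent and the functional of an equivalent smooth, locally uniformly convex norm on $E_2$. Renorming does not change $\Omega$.

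*The probes.* If the first alternative of (G1) is used and $E_1$ contains an exceptional line, choose a sequence $\{a^n\}$ dense in $C$ whose terms on each exceptional line $\Lambda$ are dense in $C\cap\Lambda$. Admissibility makes this possible. Under the first alternative of (G2), if $L(E_1)$ contains an exceptional line, choose $\{b^n\}\subset L(E_1)$ in the same way, with $L(E_1)$ in place of $C$. In all other cases the corresponding probes are omitted.

**Algorithm 3.1** Choose $u\in E_1$, $\eta,\theta\in(0,1)$ and $\rho>0$. Start with $k=0$, $n=1$, the affine function $m_0=0$, and the list of affine functions $\mathcal L_1=\{0\}$.

**Step I:** Compute $x^k=x(m_k)$. Choose $\ell_k\in\mathcal L_n$ with the largest value at $x^k$, and put
$$\gamma_k=n\ell_k(x^k)-m_k(x^k).$$
If $\gamma_k>1/n$, go to Step II. Otherwise go to Step III.

**Step II:** Let $\alpha_k$ be the largest $\alpha\in\{1,\eta,\eta^2,\dots\}$ with
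$$d\big((1-\alpha)m_k+\alpha n\ell_k\big)\ge d(m_k)+\theta\alpha\gamma_k.\tag{3.1}$$
Set $m_{k+1}=(1-\alpha_k)m_k+\alpha_kn\ell_k$, increase $k$ by one, and return to Step I.

**Step III:** Set $c^n=x^k$ and compute
$$y^n=\operatorname*{argmin}_{y\in C}\Big\{f(c^n,y)+\frac1{2\rho}|y-c^n|^2\Big\}.$$
Find the largest $\eta_n\in\{1,\eta,\eta^2,\dots\}$ for which $z^n=(1-\eta_n)c^n+\eta_ny^n$ satisfies
$$f(z^n,c^n)-f(z^n,y^n)\ge\frac\theta{2\rho}|y^n-c^n|^2.\tag{3.2}$$
Let $w^n$ be the $\|\cdot\|$-nearest point to $c^n$ in $\{w\in C:f(z^n,w)\le0\}$.

**Step IV:** Form $\mathcal L_{n+1}$ by adding to $\mathcal L_n$ the following affine functions of $x$:
$$\langle x-w^n,J(c^n-w^n)\rangle;\tag{3.3}$$
$$\varphi(x,Tq)-\varphi(x,q),\qquad q\in\{c^n,a^n\};\tag{3.4}$$
$$\tilde\varphi(Lx,\tilde Kq)-\tilde\varphi(Lx,q)\quad\text{and}\quad\varphi(Lx,S\tilde Kq)-\varphi(Lx,\tilde Kq),\qquad q\in\{Lc^n,b^n\}.\tag{3.5}$$

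**Step V:** Set $m_{k+1}=m_k$, increase $k$ and $n$ by one, and return to Step I.

**Remark 3.2** If $|\cdot|=\|\cdot\|$ and $\xi^k=Ju-m_k'$, Step II is the Halpern-type update
$$\xi^{k+1}=\alpha_k(Ju-n\ell_k')+(1-\alpha_k)\xi^k,\qquad x^{k+1}=\Pi_CJ^{-1}\xi^{k+1}.$$
This is a conditional gradient step on a dual problem; compare [4]. Rule (3.2) is the linesearch of [13, 18, 21]. Retaining past inequalities is the idea of the shrinking method [5, 14, 19], although here no projection onto their intersection is computed. Compared with [18], the algorithm stores a growing list and replaces a subgradient step by the computation of $w^n$.

Put
$$D=\Big\{x\in C:\ell(x)\le0\text{ for all }\ell\in\bigcup_n\mathcal L_n\Big\}.$$

**Lemma 3.3** *The algorithm is well defined, $\Gamma\subset D$, and $m_k\le0$ on $D$. The sequence $\{d(m_k)\}$ is nondecreasing, and Step III is executed infinitely often.*

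**Proof** The function defining $y^n$ is continuous, strictly convex and coercive on $C$. Comparing its values at $y^n$ and $c^n$ gives
$$f(c^n,y^n)\le-\frac1{2\rho}|y^n-c^n|^2.\tag{3.6}$$
If $y^n=c^n$, then (3.2) holds with $\eta_n=1$. Otherwise its left side tends to $-f(c^n,y^n)$ as the step tends to $0$, so the search ends by (3.6). The set defining $w^n$ is closed and convex and contains $z^n$, so $w^n$ exists.

By A2, that set contains $\Gamma$. The optimality condition for $w^n$ shows that (3.3) is nonpositive on $\Gamma$. So are (3.4) and (3.5), by quasi-$\varphi$-nonexpansiveness and (2.4). Hence $\Gamma\subset D$.

Since $0\in\mathcal L_n$, the polytopes $P_n=n\operatorname{conv}\mathcal L_n$ increase with $n$. By induction, $m_k\in P_n$ for the current $n$. Thus $m_k\le0$ on $D$, and $d(m_k)\le H(p)$ for $p\in\Gamma$.

Fix $n$. For $m\in P_n$, $\ell\in\mathcal L_n$ and $\alpha\in[0,1]$, put $m^\alpha=m+\alpha(n\ell-m)$. Then
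$$d(m^\alpha)\ge d(m)+\alpha\,(n\ell-m)(x(m^\alpha)).$$
By Lemma 2.6, the last factor is continuous on the compact set $P_n\times\mathcal L_n\times[0,1]$. So there is $\bar\alpha\in(0,1]$, independent of $m$ and $\ell$, such that for $\alpha\le\bar\alpha$ it differs from its value at $\alpha=0$ by at most $(1-\theta)/n$.

When $\gamma_k>1/n$, it follows that (3.1) holds for all $\alpha\le\bar\alpha$. Hence $\alpha_k\ge\eta\bar\alpha$, and Step II increases $d(m_k)$ by at least $\theta\eta\bar\alpha/n$. As $d(m_k)$ is bounded above, Step II occurs only finitely often for each $n$. ∎

**Lemma 3.4** *The sequence $\{x^k\}$ converges strongly to the unique minimizer $\bar x$ of $H$ on $D$.*

**Proof** By Lemma 3.3, $d(m_k)\le(H+m_k)(\bar x)\le H(\bar x)$. At the index $k$ where $c^n$ is defined,
$$H(c^n)+n\max_{\ell\in\mathcal L_n}\ell(c^n)=d(m_k)+\gamma_k\le d(m_k)+\frac1n\le H(\bar x)+\frac1n.\tag{3.7}$$
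The maximum is nonnegative, and $H$ is coercive and bounded below. Hence $\{c^n\}$ is bounded and the maximum tends to $0$. Every weak cluster point of $\{c^n\}$ therefore lies in $D$, so $\liminf H(c^n)\ge H(\bar x)$.

Now (3.7) and monotonicity give $d(m_k)\to H(\bar x)$. Applying (2.2) to $H+m_k$ on $C$ yields
$$2|x^k|^2+2|\bar x|^2-|x^k+\bar x|^2\le4\big(H(\bar x)-d(m_k)\big)\to0.$$
Thus $x^k\to\bar x$. ∎

**Lemma 3.5** *The limit $\bar x$ belongs to $EP(C,f)$.*

**Proof** We have $c^n\to\bar x$. By continuity of $f$ at $(\bar x,\bar x)$, there is $\varepsilon>0$ such that $f(c^n,y)\ge-1$ for all large $n$ and all $y\in C$ with $|y-c^n|\le\varepsilon$. If $s=|y^n-c^n|>\varepsilon$, convexity and (3.6) give
$$-1\le\frac\varepsilon s f(c^n,y^n)\le-\frac{\varepsilon s}{2\rho}.$$
Hence $\{y^n\}$ is bounded. Pass to a subsequence with $y^n\rightharpoonup\bar y$.

Put $G(y)=f(\bar x,y)+|y-\bar x|^2/(2\rho)$. By A4 and the minimality of $y^n$, for every $y\in C$,
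$$G(\bar y)\le\liminf f(c^n,y^n)+\liminf\frac{|y^n-c^n|^2}{2\rho}\le\limsup\Big[f(c^n,y^n)+\frac{|y^n-c^n|^2}{2\rho}\Big]\le G(y).$$
So $\bar y$ minimizes $G$ on $C$. Taking $y=\bar y$ shows that $|y^n-c^n|\to|\bar y-\bar x|$. Local uniform convexity gives $y^n\to\bar y$.

Suppose $\bar y\ne\bar x$. Since $G(\bar y)\le G(\bar x)=0$, there is a power $\tau$ of $\eta$ such that $z=(1-\tau)\bar x+\tau\bar y$ satisfies
$$f(z,\bar x)-f(z,\bar y)>\frac\theta{2\rho}|\bar y-\bar x|^2.$$
By continuity, $\eta_n\ge\tau$ for large $n$ in the subsequence. Along a further subsequence, $\eta_n$ is constant and $z^n$ converges to some $\bar z$. By A1, A3 and (3.2),
$$f(z^n,c^n)\ge\eta_n\big[f(z^n,c^n)-f(z^n,y^n)\big]\ge\frac{\tau\theta}{2\rho}|y^n-c^n|^2,$$
so $f(\bar z,\bar x)>0$.

On the other hand, (3.3) is nonpositive at $\bar x$, which gives
$$\|c^n-w^n\|^2\le\langle c^n-\bar x,J(c^n-w^n)\rangle\le\|c^n-\bar x\|\,\|c^n-w^n\|.$$
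Thus $w^n\to\bar x$, and $f(\bar z,\bar x)=\lim f(z^n,w^n)\le0$. This contradiction shows that $\bar y=\bar x$.

For $y\in C$ and $t\in(0,1)$, we now have
$$0\le G(\bar x+t(y-\bar x))\le tf(\bar x,y)+\frac{t^2}{2\rho}|y-\bar x|^2.$$
Divide by $t$ and let $t\downarrow0$. ∎

The next lemma is where admissibility enters. If the limit is exceptional, the residuals of $T$ or $S$ need not tend to zero. We argue instead along a segment joining the limit to a solution.

**Lemma 3.6** *We have $L\bar x\in\Omega\cap F(S)$ and $\bar x\in F(T)$.*

**Proof** Put $F=\Omega\cap F(S)$. This set is closed, because $K$ and $S$ are quasi-$\varphi$-nonexpansive. Let $V$ be the set of all points $q$ used in (3.5). For $y$ in the convex set $L(D)$ and $q\in V$,
$$\tilde\varphi(y,\tilde Kq)\le\tilde\varphi(y,q),\qquad\varphi(y,S\tilde Kq)\le\varphi(y,\tilde Kq).\tag{3.8}$$

**Case 1:** The second alternative of (G2) is used. Take $y=L\bar x$ and $q_n=Lc^n\to y$. By (3.8) and Lemma 2.2 for the new norm, $\tilde Kq_n\to y$. Lemma 2.7 gives $y\in\Omega$. The second inequality in (3.8) and continuity of $S$ give $\varphi(y,Sy)=0$. Hence $y\in F$.

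**Case 2:** The first alternative is used, so $\tilde K=K$ and $\tilde\varphi=\varphi$. We make two observations.

(a) *Every $y\in L(D)\cap V$ belongs to $F$.* Indeed, (3.8) with $q=y$ gives first $Ky=y$ and then $Sy=y$.

(b) *Every regular point $y\in L(D)\cap\overline V$ belongs to $F$.* Take $q_n\in V$ with $q_n\to y$. By (3.8) and Lemma 2.2, $Kq_n\to y$ and then $SKq_n\to y$. Lemma 2.7 gives $Ky=y$. Fixed-point closedness of either $S$ or $SK$ now gives $Sy=y$.

If $L(E_1)$ contains no exceptional line, (b) applies to $L\bar x=\lim Lc^n$. Otherwise $V$ contains the probes $b^n$. Choose $p\in\Gamma$. We may assume $Lp\ne L\bar x$, and we consider the segment $\Sigma=[Lp,L\bar x]\subset L(D)$.

If $\Sigma$ lies on an exceptional line, the probes in $\Sigma$ are dense in $\Sigma$, and they belong to $F$ by (a). If it does not, each exceptional line meets $\Sigma$ in at most one point. Then all but countably many points of $\Sigma$ are regular. They belong to $F$ by (b), since $V$ is dense in $L(E_1)$. In both situations the closed set $F$ contains a dense subset of $\Sigma$, so $L\bar x\in F$.

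For $T$, let $V$ instead be the set of points used in (3.4). Then $\varphi(y,Tq)\le\varphi(y,q)$ for $y\in D$ and $q\in V$. If $T$ is continuous, taking $y=\bar x$ and $q=c^n$ gives $\varphi(\bar x,T\bar x)=0$. Under the first alternative of (G1), the same inequality proves (a) and (b) with $D$ and $F(T)$ in place of $L(D)$ and $F$. We conclude as above, using the probes $a^n$ and the segment $[p,\bar x]$. ∎

**Theorem 3.7** *Let $E_1,E_2$ be smooth, strictly convex Banach spaces, with $E_1$ reflexive, and let $L:E_1\to E_2$ be bounded and linear. For every instance of (1.1) satisfying (G1) and (G2), the sequence $\{x^k\}$ of Algorithm 3.1 converges strongly to the unique minimizer of $H$ on $\Gamma$. If $E_1$ is locally uniformly convex, the limit is $\Pi_\Gamma u$.*

*In particular, strong convergence to a point of $\Gamma$ holds for every instance in which both spaces are reflexive and $T,S$ are continuous.*

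**Proof** By Lemmas 3.4–3.6, $x^k\to\bar x\in\Gamma$. Since $\Gamma\subset D$ and $\bar x$ is the unique minimizer of $H$ on $D$, it is the unique minimizer on $\Gamma$. If $|\cdot|=\|\cdot\|$, then $2H=\varphi(\cdot,u)-\|u\|^2$. ∎

We turn to necessity. The proofs use the resisting oracle idea of [17]: the values of a mapping are chosen while the method runs, and the mapping is completed afterwards.

**Definition 3.8** A *method* knows all data except $T$ and $S$. At step $k=1,2,\dots$ it outputs a point $x^k\in E_1$, and then evaluates $T$ or $S$ at one point of its domain. The output and the choice of evaluation are arbitrary functions of the known data and the values already received.

An instance is *plain* if $f=0$, $Q=E_2$, $\Theta=0$, $\psi=0$, one of $T,S$ is the identity, and the other is relatively nonexpansive. In a plain instance, $K=I$.

Methods are deterministic, but their memory and computing power are unrestricted. Any deterministic algorithm with finitely many evaluations between successive iterates is a method, after repeating outputs and inserting unused evaluations. This includes Algorithm 3.1 and the algorithm of [18].

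**Proposition 3.9** *Let $(R,E)$ be $(E_1,E_1)$ or $(L(E_1),E_2)$. Suppose that either*

(i) *some separable subspace of $R$ contains uncountably many exceptional lines of $E$, or*

(ii) *$E_1$ is reflexive, and $R$ is nonseparable and contains an exceptional line of $E$.*

*Then every method fails to converge weakly to a solution on some plain instance.*

**Proof** Take $C=E_1$. Let $M$ denote $T$ for the first pair and $S$ for the second. The other mapping is the identity.

*A family of candidates.* We choose $\delta>0$, $\kappa\in\{1,2\}$ and an uncountable separable set $Y\subset R$ with two properties:

- the sets $I_y=\{sy:1\le s\le\kappa\}$, $y\in Y$, are pairwise disjoint;
- for each $y\in Y$ there are $z_n\in E$ with $\varphi(y,z_n)\to0$ and $\|z_n-y\|\ge2\delta$.

In case (i), take $\kappa=2$ and one unit vector from each exceptional line in the separable subspace. By Lemma 2.2, uncountably many of these vectors share a value of $\delta$, and they form $Y$. In case (ii), take $\kappa=1$ and $Y=\{sy_0:1\le s\le2\}$ for an exceptional $y_0\in R$.

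*Possible answers.* Let $y\in Y$ and $x\in E\setminus I_y$. We claim that some $z\in E$ satisfies
$$\|z-x\|\ge\delta,\qquad\varphi(p,z)<\varphi(p,x)\quad\text{for }p\in\{y,\kappa y\}.\tag{3.9}$$
Let $sy$ minimize $\varphi(\cdot,x)$ on $I_y$. Its optimality condition and (2.1) give
$$\varphi(p,sy)\le\varphi(p,x)-\varphi(sy,x)<\varphi(p,x)\qquad(p\in I_y).$$
If $\|sy-x\|\ge\delta$, take $z=sy$. Otherwise $\|sz_n-x\|\ge\delta$ for all $n$. Since $\|z_n\|\to\|y\|$ and $\langle y,Jz_n\rangle\to\|y\|^2$, for each $t$ we have
$$\varphi(ty,sz_n)\to(t-s)^2\|y\|^2=\varphi(ty,sy).$$
So $z=sz_n$ works for large $n$.

For fixed $x$ and $z$, condition (3.9) is open in $y$. Every subset of $Y$ is Lindelöf. Hence for each $x\in E$ there is a countable set $A(x)$ with the following property: whenever $y\in Y$ and $x\notin I_y$, some point $a(x,y)\in A(x)$ satisfies (3.9). Fix these choices.

*The run.* Consider all finite runs of the method, including the empty one, in which each evaluation of $M$ at a point $x$ is answered from $A(x)$. There are countably many such runs. So the set of points at which the method next evaluates $M$, after any of them, is countable. Choose $y\in Y$ such that $I_y$ misses this set.

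Now answer each evaluation of $M$ at $x$ by $a(x,y)$. By induction, $x$ never lies in $I_y$, so this defines an infinite run. Let $V$ be the countable set of points at which $M$ is evaluated in this run.

*Two instances with this run.* Put $p_1=y$. In case (i), put $p_2=2y$.

In case (ii), $R$ is spanned by a weakly compact set, namely the unit ball of $E_1$ or its image under $L$. If countably many functionals separated the points of $R$, this set would be weakly metrizable, and $R$ would be separable. So there is $e\in R\setminus\{0\}$ with
$$\langle e,Jx-Ja(x,y)\rangle=0\qquad(x\in V).$$
Put $p_2=y+e$.

In both cases $p_1\ne p_2$, both points lie in $R$, and (2.1) and (3.9) give
$$\varphi(p_i,a(x,y))<\varphi(p_i,x)\qquad(x\in V,\ i=1,2).$$
In particular $p_i\notin V$. Define $M_ix=a(x,y)$ for $x\in V$, and $M_ix=p_i$ otherwise. Then $F(M_i)=\{p_i\}$, and $M_i$ is quasi-$\varphi$-nonexpansive. If $x_n-M_ix_n\to0$, then (3.9) shows that eventually $x_n\notin V$, so $x_n\to p_i$. Thus $I-M_i$ is demiclosed at zero.

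We obtain two plain instances, with solution sets $\{p_i\}$ if $M=T$ and $L^{-1}(p_i)$ if $M=S$. These sets are nonempty and disjoint. The method produces the same sequence on both instances, so it fails on at least one. ∎

**Proposition 3.10** *If $E_1$ is not reflexive, every method fails to converge weakly to a solution on some plain instance with $S=I$.*

**Proof** Choose $e^*\in E_1^*$ of norm one. The set $\{x:\langle x,e^*\rangle=1,\ \|x\|\le2\}$ contains a translate of a ball of the nonreflexive space $\ker e^*$. By Lemma 2.4, it contains a basic sequence $(e_\nu)$. Let $X$ be the closed span of this sequence, and extend its coordinate functionals $t_\nu$ continuously to $E_1$. By Proposition 3.9(i), we may assume that $X$ contains at most countably many exceptional lines of $E_1$.

*A family of convex sets.* The set
$$\Delta=\{x\in X:\ t_\nu(x)\ge0\text{ for all }\nu,\ \langle x,e^*\rangle=1\}$$
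is closed and convex. On it, $\sum_\nu t_\nu=1$ and $\|x\|\le2$. Coordinatewise convergence of probability vectors to a probability vector implies convergence in $\ell_1$. Hence the sum of any subfamily of the $t_\nu$ is continuous on $\Delta$.

Relabel the indices as $0$, $1$, and the triples $(i,j,n)$ with $i\in\{0,1\}$ and $j,n\ge1$. Call $\{(i,j,n):n\ge1\}$ *row $(i,j)$*. For a set $Z$ of triples, called *deleted*, put
$$D(Z)=\Big\{x\in\Delta:\ \sum_nt_{(i,j,n)}(x)=2^{-j}t_i(x)\ \ \forall i,j;\quad t_\nu(x)=0\ \ \forall\nu\in Z\Big\}.$$
This set is closed and convex, and $t_0+t_1=\frac12$ on it. We use three facts.

1. If a whole row $(i,j)$ is deleted, then $t_i=0$ on $D(Z)$.
2. If, for one $i$, every row $(i,j)$ has an undeleted element $(i,j,n_j)$, then $D(Z)$ contains $\frac12e_i+\sum_j2^{-j-1}e_{(i,j,n_j)}$.
3. For each $j$, any given $x\in D(\emptyset)$ can be excluded by deleting one element of row $(0,j)$ or row $(1,j)$, because $x$ has a positive coordinate there.

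Each line through $0$ meets $\Delta$ at most once, so $D(\emptyset)$ has at most countably many exceptional points. Exclude the $j$th of them by one deletion in row $(0,j)$ or $(1,j)$. Call the resulting deleted set $Z_0$, and put $C=D(Z_0)$. Then $C$ is nonempty, and all its points are regular.

*Possible answers.* Let $A\subset C$ be nonempty, closed and convex, and let $x\in C\setminus A$. We claim that there is $z\in A$ with
$$\varphi(p,z)\le\varphi(p,x)\qquad(p\in A).\tag{3.10}$$
By Lemma 2.2(ii), $\beta=\inf_A\varphi(\cdot,x)>0$. Apply Lemma 2.5 to $\varphi(\cdot,x)$ on $A$ with $\varepsilon=\beta/4$. Differentiating along segments from the resulting point $z$ gives
$$2\langle p-z,Jz-Jx\rangle\ge-\varepsilon\|p-z\|\ge-\beta\qquad(p\in A).$$
Now (3.10) follows from (2.1).

*The run.* Run the method with this $C$ and with $S=I$. Call step $k$ *high* if $t_0(x^k)\ge\frac14$. At step $k$, enlarge $Z_{k-1}$ to $Z_k$ as follows.

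- If step $k$ is high, delete the first $k$ elements of row $(0,1)$.
- For each $j\le k$ such that none of the steps $j,\dots,k$ is high, delete the first $k$ elements of row $(1,j)$.
- If the method evaluates $T$ at $q$, exclude $q$ by one deletion in row $(0,k)$ or $(1,k)$.

Each row meets $Z_k$ in a finite set, so $D_k=D(Z_k)$ is nonempty. Answer a new evaluation of $T$ at $q$ by a point satisfying (3.10) with $A=D_k$ and $x=q$. Answer a repeated evaluation as before. Put $D_\infty=\bigcap_kD_k=D(\bigcup_kZ_k)$.

If infinitely many steps are high, row $(0,1)$ is wholly deleted, while each row $(1,j)$ loses only finitely many elements. Then $D_\infty\ne\emptyset$ and $t_0=0$ on $D_\infty$.

If only finitely many steps are high, some row $(1,j)$ is wholly deleted, while each row $(0,j)$ loses only finitely many elements. Then $D_\infty\ne\emptyset$ and $t_0=\frac12$ on $D_\infty$.

In neither case can $\{x^k\}$ converge weakly to a point of $D_\infty$.

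*The instance.* The points where $T$ was evaluated lie outside $D_\infty$, and we keep the values assigned there. Let $T$ be the identity on $D_\infty$. At the remaining points of $C$, define $T$ by (3.10) with $A=D_\infty$. Then $F(T)=D_\infty$, and $T$ is quasi-$\varphi$-nonexpansive.

Suppose $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, and fix $k$. The finitely many points at which $T$ was evaluated before step $k$ are not fixed, so they occur only finitely often in $\{x_n\}$. All other points of $C$ are mapped into $D_k$. Since $Tx_n\rightharpoonup x$ and $D_k$ is weakly closed, $x\in D_k$. As $k$ was arbitrary, $x\in F(T)$.

Thus we have a plain instance with $\Gamma=D_\infty$, and the method fails on it. ∎

The main theorem follows.

**Theorem 3.11** *Let $E_1,E_2$ be smooth, strictly convex real Banach spaces, and let $L:E_1\to E_2$ be bounded and linear. With methods understood as in Definition 3.8, the following are equivalent.*

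(a) *Some method converges strongly to a point of $\Gamma$ on every instance of (1.1).*

(b) *Some method converges weakly to a point of $\Gamma$ on every plain instance.*

(c) *$E_1$ is reflexive, $E_1$ is admissible in itself, and $L(E_1)$ is admissible in $E_2$.*

*When (c) holds, Algorithm 3.1 is a method as in (a).*

**Proof** Under (c), use the first alternatives of (G1) and (G2). The norm $|\cdot|$ and the probes are then chosen without reference to $T$ or $S$, so Theorem 3.7 gives (a). Clearly (a) implies (b).

Assume (b). By Proposition 3.10, $E_1$ is reflexive. A subspace that is not admissible is either separable with uncountably many exceptional lines, or nonseparable with at least one. Proposition 3.9 excludes both possibilities for $E_1$ and for $L(E_1)$. ∎

**Corollary 3.12** *Let $E$ be a smooth, strictly convex Banach space. There is a deterministic method which, from values of the mapping, converges to a fixed point of every relatively nonexpansive self-mapping of every closed convex subset of $E$ if and only if $E$ is reflexive and admissible in itself. This holds for strong and for weak convergence.*

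**Proof** Take $E_1=E$, $E_2=\mathbb R$, $L=0$ and plain instances with $S=I$. Apply Theorem 3.7, Proposition 3.10, and Proposition 3.9 for the pair $(E_1,E_1)$. ∎

**Remark 3.13** Uniformly convex spaces are locally uniformly convex, and so are the spaces of [14, 15]. To see the latter, let $y\ne0$ and $\varphi(y,z_n)\to0$. Fréchet differentiability and Šmulian's criterion [10, Chapter I] give $Jz_n\to Jy$ in norm. Hence $\langle z_n,Jy\rangle\to\|y\|^2$. Reflexivity and strict convexity give $z_n\rightharpoonup y$, and the Kadec–Klee property gives $z_n\to y$. Thus Theorem 3.7 covers all these spaces. Example 4.3(a) shows that it also covers spaces without the Kadec–Klee property.

## 4. Examples

The first example shows why the iteration of [18] has to be changed.

**Example 4.1** Let $E_1=\mathbb R$ and $C=[-1,1]$. Let $E_2=\mathbb R^2$ with the $\ell_3$ norm. Put $v=(4,1)$, $Lt=tv$ and $Q=\{y:\|y\|\le\|v\|\}$. Let $f,g,h,\Psi,\psi$ vanish, let $T=I$, and define
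$$Sy=\frac{16y_1+y_2}{65}\,(3,3).$$
This linear mapping has norm $(54/65)^{1/3}<1$. So it maps $Q$ into $Q$ and is quasi-$\varphi$-nonexpansive with $F(S)=\{0\}$. The resolvent $K=\Pi_Q$ is continuous, and $C$ and $Q$ are compact. The hypotheses of [18, Theorem 3.7] on the problem hold, and $\Gamma=\{0\}$.

Now $Sv-v=(-1,2)$, and $J(-1,2)$ is a multiple of $(-1,4)$, which annihilates $v$. Hence
$$L^*J(SK-I)Lt=0\qquad(t\in C).$$
Started from $x^0=u=1$, the iteration of [18] stays at $1$ for every choice of its parameters. Algorithm 3.1 converges to $0$ by Theorem 3.7.

Smooth, strictly convex norms that are not locally uniformly convex are known; see [9]. We need such norms with a prescribed exceptional set.

**Example 4.2** *Let $(X,\|\cdot\|_0)$ be a Hilbert space and $Y$ a closed subspace of infinite codimension. There is an equivalent smooth, strictly convex norm on $X$ whose exceptional points are exactly the nonzero points of $Y$.*

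Let $U$ be the closed unit ball of $X$, and choose an orthonormal sequence $(e_n)$ in $Y^\perp$. Let $P$ and $P_j$ be the orthogonal projections onto $Y^\perp$ and onto the closed span of $\{e_n:n>j\}$. Put
$$A_j=P_j+\tfrac1j(P-P_j),\qquad U_j=U+A_jU\qquad(j\ge1).$$
The operator $A_j$ is self-adjoint with kernel $Y$. The set $U_j$ is closed, convex and symmetric, and $U\subset U_j\subset2U$. Let $N_j$ be the norm with unit ball $U_j$, and define
$$\|x\|^2=\sum_{j\ge1}2^{-j}N_j(x)^2.$$

*Smoothness.* Write a boundary point of $U_j$ as $y=b+A_jb'$ with $b,b'\in U$. Any unit outer normal $\nu$ at $y$ satisfies $\langle b,\nu\rangle=1$, so $\nu=b$. Thus $N_j$ is smooth. The norms $N_j$ have a common Lipschitz constant, so the series can be differentiated term by term.

*Points outside $Y$ are regular.* Let $y=b+A_jb'$ be as above, with $b\notin Y$. Suppose $z_n=b_n+A_jb_n'$, where $b_n,b_n'\in U$, and $N_j(y+z_n)\to2$. Let $\nu_n$ be the unit outer normal at $(y+z_n)/N_j(y+z_n)$. Then
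$$\langle y+z_n,\nu_n\rangle=N_j(y+z_n)\,(1+\|A_j\nu_n\|_0).$$
It follows that the four nonnegative quantities
$$1-\langle b,\nu_n\rangle,\quad1-\langle b_n,\nu_n\rangle,\quad\|A_j\nu_n\|_0-\langle b',A_j\nu_n\rangle,\quad\|A_j\nu_n\|_0-\langle b_n',A_j\nu_n\rangle$$
tend to $0$. The first two give $\nu_n\to b$ and $b_n\to b$. Since $A_jb\ne0$, the last two give $b_n'\to A_jb/\|A_jb\|_0=b'$. Hence $z_n\to y$, and $y$ is regular for $N_j$.

Consequently, if $x$ is exceptional for $N_j$, then $x/N_j(x)\in Y+A_jU$, and so $\|(P-P_j)x\|_0\le\|x\|_0/j$. For $x\notin Y$ this fails when $j$ is large, since $(P-P_j)x\to Px\ne0$. So $x$ is regular for some $N_j$. It is then regular for $\|\cdot\|$, because each term $2N_j(x)^2+2N_j(z)^2-N_j(x+z)^2$ is nonnegative.

*Nonzero points of $Y$ are exceptional.* Let $b\in Y$ with $\|b\|_0=1$. For $n>j$ and $0\le s\le1$, we have $b+se_n\in U_j$, while $\langle\cdot,b\rangle\le1$ on $U_j$. Thus $N_j(b+se_n)=1$. Therefore $\|b\|=1$, $\|b+e_n\|\to1$ and $\|2b+e_n\|\to2$, although $e_n\not\to0$.

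*Strict convexity.* A nontrivial segment in the unit sphere would consist of exceptional points, and would therefore lie in $Y$. But $\|\cdot\|=\|\cdot\|_0$ on $Y$.

**Example 4.3** Let $X_Y$ denote the space of Example 4.2. It is smooth, strictly convex and isomorphic to a Hilbert space.

(a) Let $X=\ell_2$ and $\dim Y=1$. The sequence $b+e_n$ shows that $X_Y$ lacks the Kadec–Klee property. Nevertheless, all its subspaces are admissible. Algorithm 3.1 solves every instance with $E_1=E_2=X_Y$, for every $L$.

(b) Let $X=\ell_2$ and $\dim Y=2$. Let $E_1$ be the Euclidean plane $Y$, let $E_2=X_Y$, and let $L$ be the inclusion. Then $L(E_1)$ is not admissible, so no method solves all plain instances. The points $p_i$ in the proof of Proposition 3.9(i) have norm at most $2$, so $C$ may be taken to be the disc of radius $2$. These instances satisfy the hypotheses of [18, Theorem 3.7]; Assumption D there concerns only points of $C$ outside a compact set and is vacuous. Thus no deterministic algorithm based on values of $T$ and $S$ makes that theorem true for all the spaces it allows.

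(c) Let $X$ be nonseparable and $\dim Y=1$. Take $E_1=X$, $E_2=X_Y$ and $L=I$. There is only one exceptional line, as in (a), but no method solves all plain instances.

## 5. Conclusion

For smooth, strictly convex Banach spaces, and under the standing assumptions of Section 3, problem (1.1) can be solved by a deterministic method exactly when $E_1$ is reflexive and both $E_1$ and $L(E_1)$ are admissible. One Halpern-type linesearch algorithm converges strongly in all these cases. Asking only for weak convergence, or assuming demiclosedness, does not enlarge the class of spaces. Continuity of $T$ and $S$ does enlarge it: the algorithm then applies to all smooth, strictly convex, reflexive pairs. We claim no rate of convergence, and the necessity results concern deterministic methods only.
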